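# Equifinality that survives maximum entropy in compartmental systems in equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum entropy principle (MaxEnt), applied to the path entropy or to one of its two rates, has been proposed for choosing among compartmental models that fit the same data. We study how many models it can leave. For infinitely many $d$, we construct a tracer experiment of minimal dimension $d$ in which at least $2^{(1/18-o(1))d^2/\log_2 d}$ models with non-isomorphic flow diagrams maximize all three measures. If non-minimal dimension, signed outputs and prior bounds on the rates are allowed, the set of maximizers can be homeomorphic to any nonempty compact semialgebraic set.

We also prove finiteness results under polynomial constraints. There are finitely many local maximizers if the stock or the turnover rate of each compartment is known. There are finitely many global maximizers for almost every input if the constraints do not involve the input. The discrete part of the path entropy has finitely many global maximizers in every tracer experiment of minimal dimension.

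## 1 Introduction

Measurements of a natural system rarely determine a single model. For compartmental systems, even exact tracer curves may be compatible with a continuum of rate matrices (Bellman and Åström 1970; Anderson 1983). This situation is called equifinality, and it calls for a selection rule.

Metzler and Sierra (2023) proposed MaxEnt (Jaynes 1957) as such a rule. They computed the entropy of the path of one particle, derived entropy rates per unit time and per jump, and maximized these measures over several model classes. For a two-compartment tracer experiment they used a numerical search and pointed out that uniqueness is not guaranteed. This leaves open how much ambiguity can remain, and whether it is finite at all.

Entropy maximization for Markov chains has also been studied by Girardin (2004) and Bolzern et al. (2026). For partially observed processes, Kiriukhin (2026) obtains uniqueness from strict concavity when certain marginals are fixed. Tracer data impose nonlinear equations, so concavity arguments do not apply in general. Solution sets of such equations can have essentially arbitrary shape, as Shitov (2016) showed for nonnegative matrix factorizations. However, that result concerns the feasible models before any selection is made.

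We give two lower bounds on the ambiguity that remains after selection. The first uses the identification problem of Metzler and Sierra with the minimal number $d$ of compartments and no prior information. It leaves $2^{\Omega(d^2/\log d)}$ different flow diagrams, out of $2^{d^2}$ possible patterns of nonzero rates. The second uses a non-minimal dimension, signed outputs and bounds on the rates. It realizes every nonempty compact semialgebraic set, up to homeomorphism, as a set of MaxEnt models.

We also give conditions that exclude such continua. Their proofs apply a theorem of Ax (1971) along an arc of maximizers. Améndola and Rodriguez (2026) use this strategy for the modes of Gaussian mixtures. In our setting it does not give a contradiction by itself. It gives an identity between stocks and turnover rates, from which the conditions follow.

Section 2 collects the background. Section 3 proves the finiteness results, and Sect. 4 constructs the examples. We then discuss what remains open. Two technical proofs are in the Appendix.

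## 2 Mathematical background: path entropy and semialgebraic model classes

### 2.1 Compartmental systems and their entropies

We consider $\dot x=Bx+u$ with $d$ compartments and an input $u\ge0$ normalized to $\sum_ju_j=1$. The $d^2$ nonnegative *rates* are
$$q_{ij}=B_{ij}\quad(i\ne j),\qquad q_{d+1,j}=-\sum_{i=1}^dB_{ij}.$$
We identify a model with its rate vector $q$. Its *flow diagram* has an arrow $j\to i$ whenever $q_{ij}>0$, and the model is *feedback-free* if this diagram has no directed cycle.

We always assume that $B$ is invertible and that the equilibrium *stocks* $x=-B^{-1}u$ are positive. The *turnover rates* are $\lambda_j=-B_{jj}=\sum_{i\neq j}q_{ij}$. For $e=(i,j)$ we write $j(e)=j$, and $F_e=q_ex_j$ is the flux along $e$.

Let $\mathbb H(u)=-\sum_ju_j\log u_j$, with $0\log0=0$. The path entropy and the entropy rates of Metzler and Sierra (2023) are
$$\mathbb H=\mathbb H(u)+\sum_eF_e(1-\log q_e),\qquad \theta=\frac{\mathbb H}{\mathbb E[\mathcal T]},\qquad\theta_J=\frac{\mathbb H}{\mathbb E[\mathcal N]}.$$
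Here $\mathbb E[\mathcal T]=\sum_jx_j$ is the mean transit time and $\mathbb E[\mathcal N]=1+\sum_eF_e$. They also split the path entropy as
$$\mathbb H=\mathbb H_0+\sum_j\lambda_jx_j(1-\log\lambda_j),\qquad \mathbb H_0=\mathbb H(u)-\sum_eF_e\log\frac{q_e}{\lambda_{j(e)}}.\tag{1}$$
The *discrete part* $\mathbb H_0$ is the Shannon entropy of the sequence of visited compartments.

### 2.2 Model classes and tracer experiments

A *model class* $\mathcal M$ is a semialgebraic set of models, that is, a finite Boolean combination of sets given by polynomial equations and inequalities in $q$. Prescribed flow diagrams, stocks, fluxes, transit-time moments and bounds on rates all define such classes.

A *tracer experiment* prescribes matrices $A$ and $C$ and the response $\Psi(t)=Ce^{tB}A$. The models that fit it form a class $\mathcal M(\Psi)$, because $\Psi$ is determined by the matrices $CB^kA$ with $k<2d$. Compartment $j$ is *dosed and sampled* if the $j$th unit vector is both a column of $A$ and a row of $C$.

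The experiment has *minimal dimension* if no linear system with fewer than $d$ states has response $\Psi$. This is equivalent to controllability and observability. In that case all matrices $B$ that fit are similar (Kalman 1963).

### 2.3 Tools from real geometry

A *Nash function* is a real-analytic function with semialgebraic graph. The Nash functions on a ball in $\mathbb R^k$ are algebraic over $\mathbb R(y_1,\dots,y_k)$. They form an integral domain closed under differentiation, and the implicit function theorem holds for them. Every infinite semialgebraic set contains a nonconstant Nash arc. For these facts see Bochnak et al. (1998).

A set is *definable* if it can be described by a first-order formula using real constants, $+$, $\cdot$, $<$ and $\exp$. We use the following results.

**Cell decomposition** (Wilkie 1996; van den Dries and Miller 1994; van den Dries 1998). Every definable set is a finite union of connected real-analytic submanifolds. These can be chosen so that a given definable function is analytic on each. In a definable family of sets, the parameters of the infinite members form a definable set.

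**Ax's theorem** (Ax 1971). Let $\ell_1,\dots,\ell_r$, with $r\ge1$, be real-analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants. Then $\mathbb R(\ell_1,\dots,\ell_r,e^{\ell_1},\dots,e^{\ell_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

## 3 Finiteness of MaxEnt and structural model identification

### 3.1 Arcs of constant entropy

We say that an objective is *of entropy type* if it has the form
$$\Phi=\frac{R-\sum_eF_e\log q_e}{D},$$
where $R$ and $D$ are polynomials in $q$ and $1/\det B$, and $D>0$ on $\mathcal M$. The measures $\mathbb H$, $\theta$ and $\theta_J$ are of this type. So is $\mathbb H_0$ on a class in which all turnover rates equal $1$.

An *arc of models* is a nonconstant Nash map $t\mapsto q(t)\in\mathcal M$ on an open interval, along which each rate is either positive throughout or identically zero. Sums along an arc run over the positive rates.

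**Proposition 1.** *Let $\Phi$ be of entropy type on a model class. If $\Phi$ has infinitely many local maximizers, then it is constant on some arc of models. If it has infinitely many global maximizers, the arc can be chosen to consist of global maximizers.*

The proof is in Appendix A.1. The proposition provides an algebraic arc even though $\Phi$ is transcendental. On such an arc the logarithms must cancel exactly.

**Lemma 1.** *Let $q(t)$ be an arc of models and let $a_e(t)$ be Nash functions. If $\sum_ea_e\log q_e$ is a Nash function, then*
$$\sum_ea_e(t)\,\frac{q_e'(s)}{q_e(s)}=0\qquad\text{for all }s,t.$$

*Proof.* Among the functions $\log q_e$, choose a maximal family $\ell_1,\dots,\ell_r$ that is $\mathbb Q$-linearly independent modulo constants. Then $r\geq1$ and
$$\log q_e=c_e+\sum_{b=1}^rn_{eb}\,\ell_b,\qquad c_e\in\mathbb R,\quad n_{eb}\in\mathbb Q.\tag{2}$$
The field $\mathbb F$ of quotients of Nash functions of $t$ has transcendence degree $1$ and contains every $e^{\ell_b}$. By Ax's theorem, the $\ell_b$ are algebraically independent over $\mathbb F$. By hypothesis, $\sum_b(\sum_en_{eb}a_e)\ell_b\in\mathbb F$. Hence $\sum_en_{eb}a_e(t)=0$ for each $b$. Multiplying by $\ell_b'(s)$ and summing over $b$ gives the claim. ∎

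### 3.2 Conditions for finitely many maximizers

**Theorem 1.** *An objective of entropy type has finitely many local maximizers on a model class $\mathcal M$ under either of the following conditions.*

*(a) For each $j$, the stock $x_j$ or the turnover rate $\lambda_j$ takes finitely many values on $\mathcal M$.*

*(b) The vectors $\lambda$ of the models in $\mathcal M$ lie on finitely many straight lines.*

*Proof.* Suppose there are infinitely many. By Proposition 1, $\Phi$ equals a constant $\varphi$ on an arc of models. There $\sum_eF_e\log q_e=R-\varphi D$ is a Nash function, so Lemma 1 gives
$$\sum_ex_{j(e)}(t)\,q_e(t)\,\frac{q_e'(s)}{q_e(s)}=0.$$
We evaluate this identity and its $t$-derivative at $s=t$ and obtain
$$\sum_jx_j\lambda_j'=0,\qquad\sum_jx_j'\lambda_j'=-\sum_ex_{j(e)}\frac{(q_e')^2}{q_e}.\tag{3}$$
The arc is analytic and nonconstant, so the last expression is negative outside a discrete set.

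Under (a), every product $x_j'\lambda_j'$ vanishes, which is a contradiction.

Under (b), we have $\lambda'(t)=c(t)v$ on a subinterval, with a fixed vector $v$. By the second identity in (3), $c\ne0$ on a smaller interval. There the first identity gives $v\cdot x=0$. Hence $v\cdot x'=0$, which contradicts the second identity. ∎

Without (a) or (b), infinitely many maximizers can occur only for exceptional inputs.

**Theorem 2.** *Let $d\ge2$, and let $\mathcal M$ be a semialgebraic set of invertible compartmental matrices that does not depend on $u$. For almost every $u$ in the open probability simplex, each of $\mathbb H$, $\theta$ and $\theta_J$ has finitely many global maximizers on $\mathcal M$.*

*Proof.* Write the objective as $\mathbb H/D(u,q)$. The set of inputs with infinitely many global maximizers is definable, and so is the maximal value $v(u)$ on this set. Suppose the set has positive measure. By cell decomposition it contains an open subset of the simplex on which $v$ is analytic. Fix $u$ in this subset.

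Put $g_j=\sum_{i\neq j}q_{ij}(1-\log q_{ij})$ and $h=-(B^{-1})^Tg$, so that $\mathbb H=\mathbb H(u)+u\cdot h$. If $q$ is a global maximizer for $u$, then
$$\tilde u\mapsto\mathbb H(\tilde u)+\tilde u\cdot h(q)-v(\tilde u)D(\tilde u,q)$$
is nonpositive near $u$ and zero at $u$. Its derivatives along the simplex therefore vanish at $u$ as well.

The vector $u$ and the directions along the simplex span $\mathbb R^d$. So these conditions express $h(q)$, on the set of maximizers, as a polynomial in $q$ and $1/\det B$. The same then holds for $g=-B^Th$.

Consequently $\sum_eq_e\log q_e=\sum_eq_e-\sum_jg_j$ is a Nash function on the arc of global maximizers given by Proposition 1. We apply Lemma 1 with $a_e=q_e$, differentiate in $t$ and put $s=t$. This gives $\sum_e(q_e')^2/q_e=0$, so the arc is constant, a contradiction. ∎

### 3.3 Tracer experiments of minimal dimension

**Theorem 3.** *Consider a tracer experiment of minimal dimension and a model class $\mathcal M\subseteq\mathcal M(\Psi)$.*

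*(a) Suppose that all models in $\mathcal M$ are feedback-free, or that all but at most two compartments are dosed and sampled. Then $\mathbb H$, $\theta$ and $\theta_J$ have finitely many local maximizers on $\mathcal M$.*

*(b) Without further assumptions, $\mathbb H_0$ has finitely many global maximizers on $\mathcal M$.*

*Proof.* All models in $\mathcal M$ have the same spectrum.

(a) In a feedback-free model each $-\lambda_j$ is an eigenvalue, so Theorem 1(a) applies. If compartment $j$ is dosed and sampled, then $-\lambda_j$ is an entry of $\Psi'(0)$. The trace fixes the sum of the remaining turnover rates. If there are at most two of them, Theorem 1(b) applies.

(b) Let $\Lambda=\operatorname{diag}(\lambda)$. Replacing $B$ by $\tilde B=B\Lambda^{-1}$ preserves the fluxes and $\mathbb H_0$. The image of $\mathcal M$ is a semialgebraic class with all turnover rates equal to $1$. By Theorem 1(a), only finitely many $\tilde B$ are optimal.

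It remains to see that, for each $\tilde B$, only finitely many diagonal $\Lambda$ give $\tilde B\Lambda$ the prescribed spectrum. This is a result of Friedland (1975), and we recall the argument. All principal minors of $\tilde B$ are nonzero, because $-\tilde B$ is a nonsingular M-matrix. If the complex algebraic set of solutions were infinite, it would be unbounded. The matrices $\Lambda/\|\Lambda\|$ would then accumulate at some $\Lambda_0\ne0$ with $\tilde B\Lambda_0$ nilpotent. If $\Lambda_0$ has $k$ nonzero entries, exactly one principal $k\times k$ minor of $\tilde B\Lambda_0$ is nonzero. This contradicts nilpotency. ∎

Maximizers exist if $\mathcal M=\mathcal M(\Psi)\neq\emptyset$ and tracer enters only compartments with $u_j>0$. Indeed, the compartmental matrices with response $\Psi$ form a closed set. They are invertible by similarity and bounded because $\sum_eq_e=-\operatorname{tr}B$. Their stocks are positive by controllability, so the class is compact.

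## 4 Application to particular systems

We first show that the finite sets of Sect. 3 can be very large. We then show what can happen when the hypotheses of that section fail.

### 4.1 A minimal experiment with many MaxEnt models

**Theorem 4.** *For infinitely many $d$, there are an input $u$ and a tracer experiment of minimal dimension $d$, in which $A=C^T$ selects a subset of the compartments, with the following properties.*

*(a) The class $\mathcal M(\Psi)$ is finite. Its models are feedback-free and have all turnover rates equal to $1$. They share their transit-time distribution and, up to renumbering, their stocks.*

*(b) Every model in $\mathcal M(\Psi)$ is a global maximizer of $\mathbb H$, $\theta$, $\theta_J$ and $\mathbb H_0$.*

*(c) These models have at least $2^{(1/18-o(1))\,d^2/\log_2d}$ pairwise non-isomorphic flow diagrams.*

The construction rests on a matrix with many nonnegative factorizations. Let $m,n\geq1$, $k=2m$ and $r=n+2k$. Let $\mathcal X$ be the set of $n\times k$ matrices with entries in $\{0,1\}$ and all row sums equal to $m$. We write $J$ for the $n\times k$ matrix of ones, $\mathbf 1$ for a column of ones, and $\bar X=J-X$. For $X\in\mathcal X$ put
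$$W_X=\begin{pmatrix}I_k&0&0\\ \bar X&I_n&0\\0&\bar X^T&I_k\\0&0&\mathbf 1^T\end{pmatrix},\qquad U_X=\begin{pmatrix}I_k&0&0&\mathbf 1\\X&I_n&0&0\\0&X^T&I_k&0\end{pmatrix}.$$
Their product is the $(r+1)\times(r+1)$ matrix
$$G=W_XU_X=\begin{pmatrix}I_k&0&0&\mathbf 1\\J&I_n&0&m\mathbf 1\\ \Gamma&J^T&I_k&0\\0&m\mathbf 1^T&\mathbf 1^T&0\end{pmatrix},\qquad\Gamma=\bar X^TX.\tag{4}$$
It has rank $r$ and depends on $X$ only through $\Gamma$. Let $\mathcal X_\Gamma=\{P\in\mathcal X:\bar P^TP=\Gamma\}$.

**Lemma 2.** *Let $G=WU$ with $W,U\ge0$ and inner dimension $r$. After a permutation and a positive rescaling of the inner index, $(W,U)=(W_P,U_P)$ for some $P\in\mathcal X_\Gamma$.*

The proof is in Appendix A.2.

*Proof of Theorem 4.*

*Step 1: the models.* We take $r+1$ source compartments, $r$ hidden compartments and $r+1$ sink compartments, so that $d=3r+2$. Let $g_a$ and $w_h$ be the column sums of $G$ and $W_X$, and let $Z=\sum_ag_a$. In the model $M_X$:

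- source $a$ receives the input $g_a/Z$;
- source $a$ feeds hidden compartment $h$ at rate $w_h(U_X)_{ha}/g_a$;
- hidden compartment $h$ feeds sink $b$ at rate $(W_X)_{bh}/w_h$;
- each sink releases material from the system at rate $1$.

All other rates and inputs are zero. All turnover rates equal $1$ and all stocks are positive.

*Step 2: the experiment.* We dose and sample the set $O$ of sources and sinks, and write $H$ for the hidden set. For any model, the Laplace transform of the response satisfies
$$\widehat\Psi(s)^{-1}=sI-B_{OO}-B_{OH}(sI-B_{HH})^{-1}B_{HO}.\tag{5}$$
For $M_X$ this equals $(s+1)I-\tilde G/(s+1)$, where $\tilde G$ has the sink-by-source block $G\operatorname{diag}(g)^{-1}$ and is zero elsewhere. So $u$ and $\Psi$ depend only on $\Gamma$. The blocks $B_{HO}$ and $B_{OH}$ have rank $r$. Hence the system is controllable and observable, and the dimension is minimal.

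*Step 3: no other model fits.* Let $B$ be any compartmental matrix with this response. Expanding (5) at $s=\infty$ gives
$$B_{OO}=-I,\qquad B_{OH}B_{HO}=\tilde G,\qquad B_{OH}B_{HH}B_{HO}=-\tilde G.$$
Since $\tilde G$ has rank $r$, the block $B_{OH}$ is injective and $B_{HO}$ is surjective. Therefore $B_{HH}=-I$. Moreover, $B_{OH}$ inherits the zero rows of $\tilde G$, and $B_{HO}$ inherits its zero columns. So transfers go only from sources to hidden compartments and from hidden compartments to sinks.

By Lemma 2, after renumbering the hidden compartments, $B$ has the transfer rates of some $M_P$ with $P\in\mathcal X_\Gamma$, except that the rates into each hidden $h$ are multiplied, and those out of $h$ divided, by a number $c_h>0$.

The transfer rates out of a compartment cannot sum to more than its turnover rate $1$. At $h$ this gives $c_h\ge1$. At the sources it then gives $c_h=1$ for all $h$, because each $h$ is fed by some source. Hence the model is $M_P$.

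*Step 4: all models tie.* In $M_X$ a particle takes the route $a\to h\to b$ with probability $(W_X)_{bh}(U_X)_{ha}/Z$. This number is $0$ or $1/Z$, so $\mathbb H_0=\log Z$. By (1), $\mathbb H=\log Z+3$. The transit time is a sum of three independent unit exponential times, and $\mathbb E[\mathcal N]=4$.

The stock of a compartment equals the probability of visiting it. For sources and sinks this is determined by $G$. For a hidden compartment it is $w_h(U_X\mathbf 1)_h/Z$, which depends only on $X^T\mathbf 1=\Gamma^T\mathbf 1/m$. This proves (a) and (b).

*Step 5: counting.* We have $|\mathcal X|=\binom km^n\ge(2^k/(k+1))^n$. Since $\Gamma_{ji}=(X^TX)_{ii}-(X^TX)_{ji}$, the matrix $\Gamma$ takes at most $(n+1)^{k(k+1)/2}$ values. Choose $m=\lfloor n/(2\log_2n)\rfloor$ and the most frequent value of $\Gamma$. Then
$$\log_2|\mathcal X_\Gamma|\ge nk-n\log_2(k+1)-\frac{k(k+1)}2\log_2(n+1)=\Big(\frac12-o(1)\Big)\frac{n^2}{\log_2n}.$$
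Different $X$ give different labeled flow diagrams, and an isomorphism class contains at most $d!=2^{O(d\log d)}$ of them. Since $d=(3+o(1))n$, statement (c) follows. ∎

### 4.2 A simple continuum

**Example 1.** Consider three compartments in series, with input only to the first and exit only from the last. Write $\tau_j=1/\lambda_j$. Suppose we know that the mean transit time is $7$ and that the transit-time density $f$ has $f''(0)=1/8$. Since $f''(0)=\lambda_1\lambda_2\lambda_3$, the model class is
$$\{\tau>0:\ \tau_1+\tau_2+\tau_3=7,\ \tau_1\tau_2\tau_3=8\}.$$
This is a closed curve through $(1,2,4)$. On all of it, $\mathbb H=3+\log8$, $\theta=\mathbb H/7$ and $\theta_J=\mathbb H/4$.

### 4.3 MaxEnt sets of arbitrary shape

**Theorem 5.** *Let $K$ be a nonempty compact semialgebraic set. There are an input $u$, a closed interval of allowed values for each rate, and a tracer experiment of non-minimal dimension with $A=u$ and signed $C$, such that the class of models meeting these constraints is homeomorphic to $K$. All these models maximize $\mathbb H$, $\theta$, $\theta_J$ and $\mathbb H_0$, and their transit-time distributions are pairwise different.*

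*Proof.*

*Step 1: encoding $K$ by turnover times.* By semialgebraic triangulation (Bochnak et al. 1998, Theorem 9.2.1), $K$ is homeomorphic to a finite simplicial complex. We write this complex as
$$\Big\{p\in[0,1]^m:\ \sum_ip_i=1,\quad\prod_{i\in L}p_i=0\text{ for every non-face }L\Big\}.$$
Put $\tau_i=2i+p_i\in\mathcal I_i:=[2i,2i+1]$ for $i\le m$. We add two variables
$$\tau_{m+1}\in\mathcal I_{m+1}:=[(2m+3)^{-m-1},1],\qquad\tau_{m+2}\in\mathcal I_{m+2}:=[2m+2,2m+3]$$
and two equations
$$\tau_{m+1}+\tau_{m+2}=2m+3,\qquad\tau_1\cdots\tau_{m+2}=1.$$
The new variables must be the roots of $y^2-(2m+3)y+(\tau_1\cdots\tau_m)^{-1}$. The constant term lies in $[(2m+1)^{-m},1/2]$, so exactly one root lies in each of the two intervals. The roots depend continuously on $p$.

Let $\nu=m+2$ and $n=2\nu$. For $i\le\nu$ we add a fixed variable $\tau_{\nu+i}\in\mathcal I_{\nu+i}:=\{c_i\}$ with $c_i=2m+3+i$. The $n$ intervals are pairwise disjoint. The set $T$ of all $\tau\in\prod_i\mathcal I_i$ that satisfy our equations is homeomorphic to $K$. Both $\sum_i\tau_i$ and $\prod_i\tau_i$ are constant on $T$.

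Each equation is a linear combination of monomials $\tau_L=\prod_{i\in L}\tau_i$ with $L\subseteq\{1,\dots,\nu\}$. We multiply each such monomial by $\prod_{i\le\nu,\,i\notin L}(\tau_{\nu+i}/c_i)$, which equals $1$. Every equation then takes the homogeneous form
$$\sum_{L\subseteq\{1,\dots,n\},\ |L|=\nu}a_L\tau_L=0.\tag{6}$$

*Step 2: the bounds on the rates.* For each permutation $\pi$ of $\{1,\dots,n\}$ we take a chain of $n$ compartments, with input $1/n!$ to its first member. The $k$th member has a single outflow, to the next member or, for $k=n$, out of the system. Its turnover time $\sigma_{\pi,k}$ is required to lie in $\mathcal I_{\pi(k)}$. All other rates are required to be zero.

*Step 3: the experiment.* Put
$$Y_{\pi,k}(s)=\prod_{l\le k}(1+s\sigma_{\pi,l})^{-1}.$$
After a tracer pulse along $u$, the total content of the first $k$ members of chain $\pi$ has Laplace transform $(1-Y_{\pi,k})/(n!\,s)$. So a linear relation among the $Y_{\pi,k}$ whose coefficients sum to zero says that a signed sum of tracer curves vanishes. Each such relation can be imposed by one row of $C$.

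First we impose $Y_{\pi,n}=Y_{\mathrm{id},n}$ for all $\pi$. This says that all chains have the same multiset of turnover times. Since the intervals are disjoint, it is equivalent to $\sigma_{\pi,k}=\tau_{\pi(k)}$ for a single vector $\tau\in\prod_i\mathcal I_i$.

Write $Y=Y_{\mathrm{id},n}$. For each set $N\subseteq\{1,\dots,n\}$ with $|N|\le\nu$, choose a permutation $\pi$ that lists $N$ last, and put
$$Y^N:=Y_{\pi,n-|N|}=Y\prod_{i\in N}(1+s\tau_i).$$
For each equation (6) we now impose
$$\sum_La_L\sum_{N\subseteq L}(-1)^{|L\setminus N|}\,Y^N=0.$$
The coefficients sum to zero. By inclusion–exclusion, the left side equals $s^\nu Y\sum_La_L\tau_L$, so the relation is equivalent to (6). The model class is therefore homeomorphic to $T$, and hence to $K$.

*Step 4: all models tie.* We have
$$\mathbb H_0=\log n!,\qquad\mathbb H=\log n!+n+\log\prod_i\tau_i,\qquad\mathbb E[\mathcal T]=\sum_i\tau_i,\qquad\mathbb E[\mathcal N]=n+1.$$
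These quantities are constant on $T$. The transit time has Laplace transform $Y$, which determines $\tau$ because the intervals are disjoint. ∎

## 5 Discussion

The two constructions limit MaxEnt in different ways. Theorem 4 satisfies the hypotheses of Theorems 1 and 3, so their conclusion cannot be strengthened to uniqueness, or even to a bound $2^{O(d^{2-\varepsilon})}$ with $\varepsilon>0$. Measuring all stocks, all turnover rates and the whole transit-time distribution would not separate the models $M_X$ with $X\in\mathcal X_\Gamma$. A Rényi entropy of the route would not separate them either, because each route distribution is uniform on $Z$ outcomes.

Theorem 5 shows that, without additional hypotheses, the remaining models can form a sphere, a torus or any other finite polyhedron, and can disagree in their predictions. It also shows that Theorem 3(b) fails without minimality. In both constructions $\mathbb H$, $\mathbb E[\mathcal T]$ and $\mathbb E[\mathcal N]$ are separately constant, so a change of the time unit does not break the ties.

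Equation (3) explains how continua arise. Along an arc of constant entropy, the changes in stocks and turnover rates must exactly cancel the Fisher information $\sum_ex_{j(e)}(q_e')^2/q_e$ of the path. This requires varying sojourn times. The discrete part $\mathbb H_0$ does not depend on sojourn times, which is why it has finitely many maximizers in every minimal experiment.

Two questions remain open. We have not decided whether $\mathbb H$, $\theta$ or $\theta_J$ can have infinitely many global maximizers on the full class $\mathcal M(\Psi)$ of a minimal experiment. By Theorems 2 and 3, an example would need an exceptional input, feedback, and at least three compartments that are not dosed and sampled. We also have no upper bound that matches the count in Theorem 4.

## 6 Conclusions

Under polynomial constraints, MaxEnt leaves finitely many models whenever the stock or the turnover rate of each compartment is known. For tracer experiments of minimal dimension, the same holds without this information if the discrete part of the path entropy is maximized. The finite set can nevertheless contain $2^{\Omega(d^2/\log d)}$ different structures. With non-minimal dimension, signed outputs and bounds on the rates, the maximizers can form any nonempty compact semialgebraic set up to homeomorphism. Uniqueness of a MaxEnt model therefore has to be established for the particular experiment.

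## Appendix A: Proofs of the auxiliary results

### A.1 Proof of Proposition 1

*Step 1: an analytic arc.* The set of local maximizers is definable, as is the set of global maximizers. If the set in question is infinite, then infinitely many of its members have the same zero rates. We restrict $\mathcal M$ to this zero pattern and omit the zero coordinates.

By cell decomposition, there is a nonconstant analytic arc $\gamma(t)$ of such maximizers. The analytic function $\Phi\circ\gamma$ has a local maximum at every point, so it equals a constant $\varphi$. It suffices to find an arc of models on which $\Phi=\varphi$.

*Step 2: an algebraic chart.* Choose coordinates $y(t)=(y_1(t),\dots,y_k(t))$ of $\gamma$ that form a transcendence basis of $\mathbb R(\gamma)$ over $\mathbb R$. Here $k\ge1$, since $\gamma$ is nonconstant. Every other coordinate satisfies a polynomial equation over $\mathbb R[y]$ of minimal degree. The derivative of this polynomial in its last variable does not vanish identically along $\gamma$.

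At a suitable $t_0$, the implicit function theorem therefore gives a ball $V$ around $y(t_0)$ and an injective Nash map $\psi$ on $V$ with $\psi(y(t))=\gamma(t)$ near $t_0$.

We will use the following fact repeatedly: *a Nash function $f$ on $V$ that vanishes along $y(t)$ is zero.* Indeed, if $f\ne0$, it satisfies an equation $\sum_ip_i(y)f^i=0$ with polynomials $p_i$ and $p_0\ne0$. Then $p_0(y(t))\equiv0$, contrary to algebraic independence.

Apply this to the finitely many polynomials that define $\mathcal M$, composed with $\psi$. Each is either zero on $V$, or nonzero at $y(t)$ for all $t$ outside a discrete set. After moving $t_0$ and shrinking $V$, all of them have constant sign, so $\psi(V)\subseteq\mathcal M$.

Let $\mathbb F$ be the field of quotients of Nash functions on this $V$. It has transcendence degree $k$. By the fact above, restriction to $y(t)$ embeds it in the field of meromorphic functions of $t$.

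*Step 3: the critical equations.* Choose $\ell_1,\dots,\ell_r$ along $\gamma$ as in (2), where $r\ge1$. After clearing denominators and exponentiating, the relations (2) become polynomial identities. They therefore hold on all of $V$, with each $\ell_b$ read as the logarithm of the corresponding coordinate of $\psi$. On $V$ we obtain
$$E:=\big(D\,(\Phi-\varphi)\big)\circ\psi=R_1-\sum_b\mu_b\ell_b,$$
where $R_1$ and $\mu_b=\sum_en_{eb}F_e\circ\psi$ are Nash functions. Hence
$$\nabla E=\omega-\sum_b\ell_b\nabla\mu_b\qquad\text{with }\omega\in\mathbb F^k.\tag{7}$$
Each point $y(t)$ is a local maximizer of $E$, so (7) vanishes along the arc.

*Step 4: a drop in rank.* Let $\rho$ be the rank over $\mathbb F$ of $\nabla\mu_1,\dots,\nabla\mu_r$. Along the arc, the $\ell_b$ satisfy $\rho$ independent affine equations over $\mathbb F$. So the field $\mathbb F(\ell_1,\dots,\ell_r)$ of functions of $t$ has transcendence degree at most $k+r-\rho$. It contains every $e^{\ell_b}$, so by Ax's theorem this degree is at least $r+1$. Thus $\rho<k$.

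The linear system $\sum_b\beta_b\nabla\mu_b=\omega$ has a solution in an extension of $\mathbb F$, and hence has one in $\mathbb F$. With this solution,
$$\nabla E=\sum_b(\beta_b-\ell_b)\nabla\mu_b$$
wherever the $\beta_b$ are defined on $V$.

Choose $t_1$ such that the denominators of the $\beta_b$ do not vanish at $y(t_1)$ and $\mu=(\mu_1,\dots,\mu_r)$ has rank $\rho$ there. Near this point $\mu$ has constant rank. Its level set through $y(t_1)$ is therefore locally a connected semialgebraic manifold of dimension $k-\rho\ge1$. On this manifold $E$ is constant, hence zero. The manifold contains a nonconstant Nash arc, and the image of that arc under $\psi$ is the required arc of models. ∎

### A.2 Proof of Lemma 2

*Step 1: triangular form.* Let $G^\circ$, $W^\circ$ and $U^\circ$ be the leading $r\times r$ submatrices. Then $G^\circ=W^\circ U^\circ$ is lower triangular with unit diagonal.

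We begin with the standard fooling-set argument. For each $a\le r$, choose $h(a)$ with $W_{a,h(a)}U_{h(a),a}>0$. If $h(a)=h(b)$, then $G_{ab}G_{ba}>0$, so $a=b$. We may therefore renumber the inner index so that $h(a)=a$.

A positive entry of $W^\circ$ or $U^\circ$ now forces a positive entry of $G^\circ$ in the same position. So both factors are lower triangular and $W_{aa}U_{aa}=1$. After rescaling,
$$U^\circ=\begin{pmatrix}I&0&0\\P&I&0\\N&Q'&I\end{pmatrix},\qquad W^\circ=\begin{pmatrix}I&0&0\\P'&I&0\\N'&Q&I\end{pmatrix}.$$
Comparison with (4) gives
$$P+P'=J,\qquad Q+Q'=J^T,\qquad N+N'+QP=\Gamma.$$
The entries of $P$ and $Q$ lie in $[0,1]$. Since $\Gamma$ has zero diagonal, $P_{hi}Q_{ih}=0$ for all $h$ and $i$. Hence $P+Q^T\le J$.

*Step 2: the reverse inequality.* Consider the block vectors
$$\xi=(\mathbf 1,\,-m\mathbf 1,\,mX^T\mathbf 1,\,-1),\qquad\eta=(m\bar X^T\mathbf 1,\,-m\mathbf 1,\,\mathbf 1,\,-1).$$
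They satisfy $U_X\xi=0$ and $\eta^TW_X=0$, so $G\xi=0$ and $\eta^TG=0$. Since $W$ and $U$ have rank $r$, also $U\xi=0$ and $\eta^TW=0$.

The last column of $U$ and the last row of $W$ are nonnegative. The middle blocks of these two identities therefore give
$$P\mathbf 1\ge m\mathbf 1,\qquad Q^T\mathbf 1\ge m\mathbf 1.$$
The rows of $J$ sum to $2m$. So both inequalities are equalities, and $P+Q^T=J$. Together with $P_{hi}Q_{ih}=0$, this shows that $P\in\mathcal X$ and $Q=\bar P^T$.

*Step 3: conclusion.* The entries of $QP$ sum to $nm^2$, as do those of $\Gamma$. Hence $N=N'=0$ and $P\in\mathcal X_\Gamma$. We have shown that $U^\circ=U_P^\circ$ and $W^\circ=W_P^\circ$. These matrices are invertible and $WU=G=W_PU_P$, so the last column of $U$ and the last row of $W$ agree with those of $U_P$ and $W_P$ as well. ∎
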